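\documentclass[a4paper]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Sr}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\X}{\bm{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{dfn}[thm]{Definition}
\newtheorem{rmk}[thm]{Remark}

\title{Optimal dimension-free degree bounds for sums of squares\\ under the perturbation $\eps(1+\|\X\|^2)^t$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bender, Kozhasov, Tsigaridas, and Zhu proved that a nonnegative polynomial $f$ becomes a sum of squares after adding $\eps(1+\|\X\|^2)^t$. Their bound on $t$ is linear in $1/\eps$ and does not involve the number $n$ of variables. We determine how far it can be improved. If $f$ has degree $2d$ and $\|f\|_1$ is the $1$-norm of its coefficients, then every $t\ge\max\{d+4,\,C(\|f\|_1/\eps)^{1/3}\}$ suffices, where $C$ is an absolute constant. We construct nonnegative integer quartics, in a growing number of variables, for which this is optimal up to a constant factor. More precisely, for large $t$ and $n\ge\log_2 t$, the least $\eps$ that works for all nonnegative $f$ with $\|f\|_1\le1$ and degree at most $2t-8$ is $\min\{n^2,t\}/t^4$, up to absolute constants.

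The upper bound rests on a rounding theorem. The moments up to degree three of a pseudo-expectation of order $2k+5$ on the sphere are those of an actual random vector, whose fourth moments we control without any loss in the dimension.
\end{abstract}

\noindent\textbf{Keywords:} Nonnegative polynomials, sum of squares perturbations, degree lower bounds, pseudo-expectations, stereographic projection

\medskip
\noindent\textbf{AMS subject classifications:} 14Q30, 11E25, 90C23, 68Q17

\section{Introduction}

A nonnegative polynomial $f\in\R[\X]=\R[X_1,\dots,X_n]$ need not be a sum of squares (SOS), but it becomes one after a suitable perturbation of higher degree. That degree governs the size of the semidefinite program that finds the squares, so we would like it to be as low as possible.

Bender, Kozhasov, Tsigaridas, and Zhu \cite[Thm.~7.1]{BKTZ25} considered the perturbation
\[
f_{t,\eps}:=f+\eps\,(1+\|\X\|^2)^t .
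\]
For a nonnegative $f$ of degree $2d$, they showed that it is SOS as soon as
\begin{equation}\label{eq:bktz}
t\ge\max\Big\{d,\ \frac1\eps\Big(\|f\|_1+\frac{\|\nabla f(0)\|^2}{f(0)+\eps}\Big)\Big\}.
\end{equation}
Unlike most degree bounds in real algebra, \eqref{eq:bktz} does not involve the number of variables. Their experiments with the Motzkin polynomial suggest that it is far from optimal. We ask for the best bound that keeps this feature.

\begin{center}
We show that the optimal bound that is independent of the number of variables\\ grows like the cube root of $\|f\|_1/\eps$.
\end{center}

\paragraph{Prior works}
SOS perturbations go back to Lasserre \cite{Las06} and to Lasserre and Netzer \cite{LN07}. After \cite{BKTZ25}, Klep, Magron, and Sch\"otz \cite{KMS26} treated the perturbations $\eps\sum_{j\le t}\|\X\|^{2j}/(j!)^s$ with $0\le s<1$. They obtained $t=O(\eps^{-1/(1-s)})$, with constants that depend on $n$ and $f$.

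On compact sets in a fixed dimension, the optimal rates are now known. Fang and Fawzi \cite{FF21} bounded the error of level $k$ of the SOS hierarchy on the sphere by $O(k^{-2})$. Blomenhofer et al.\ \cite{Blo26} obtained the sharp rate $k^{-4}$ on the hypercube and under a constraint qualification, and Zhao and Gan \cite{ZG26} obtained it on the torus. The latter proof localizes with a polynomial kernel. It then makes the cubic Taylor polynomial SOS by adding a quartic term, which is reminiscent of the Fefferman--Phong inequality \cite{FP78}. Zeiss and Berta \cite{ZB26} reduced the loss in the second step to a factor linear in the dimension.

These results point to $t\approx\eps^{-1/4}$ for fixed $n$. However, both steps lose factors that grow with $n$, so they give no bound of the form \eqref{eq:bktz}. We are not aware of an earlier improvement of \eqref{eq:bktz} that is uniform in $n$, or of a lower bound that exploits growing $n$.

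\paragraph{Our contributions}
For $\deg f\le 2t$, let $\eps_t(f)$ be the least $\eps\ge0$ such that $f_{t,\eps}$ is SOS, and let
\[
E(n,t):=\sup\{\eps_t(f): f\ge0\text{ on }\R^n,\ \|f\|_1\le1,\ \deg f\le 2t-8\}.
\]

\begin{thm}\label{thm:main}
There are absolute constants $c,C,t_0>0$ such that, for all $t\ge t_0$ and $n\ge\lg t$,
\[
c\,\frac{\min\{n^2,t\}}{t^4}\ \le\ E(n,t)\ \le\ C\,\frac{\min\{n^2,t\}}{t^4}.
\]
\end{thm}

Thus the worst case grows quadratically with the number of variables until $n\approx\sqrt t$, and then it stops growing. In terms of the degree, we obtain the following.

\begin{cor}\label{cor:main}
There are absolute constants $c,C>0$ with the following properties.
\begin{enumerate}
\item[(1)] If $f$ is nonnegative of degree $2d$, in any number of variables, and $\eps>0$, then $f_{t,\eps}$ is SOS for every $t\ge\max\{d+4,\,C(\|f\|_1/\eps)^{1/3}\}$.
\item[(2)] For every sufficiently large $K$, there is a nonnegative quartic $f\in\Z[\X]$ in $O(K^{1/6})$ variables such that, for $\eps=\|f\|_1/K$, no $f_{t,\eps}$ with $t\le cK^{1/3}$ is SOS.
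\end{enumerate}
\end{cor}

For the lower bound (Thm.~\ref{thm:lower}), we place a system of parity equations of Grigoriev \cite{Gri01} and Schoenebeck \cite{Sch08} on a small hypercube. There, the polynomials of degree $t$ in a certificate behave like polynomials whose degree is a small fraction of $n$. Parity systems were used for continuous problems in, e.g., \cite{HNW19}. Bounding SOS degrees through extremal inequalities for polynomials goes back to Stengle \cite{Ste96}.

For the upper bound (Thm.~\ref{thm:upper}), we keep the outline of \cite{ZG26}: localize, then treat the cubic Taylor polynomial. The main new ingredient is a dimension-free rounding theorem for moments of degree three (Thm.~\ref{thm:round}). It yields certificates of degree $2k$ on the unit ball, for globally nonnegative $f$ of degree at most eight, with error $O(\|f\|_1/k^2)$ in every dimension (Thm.~\ref{thm:ball}). This too is optimal (Rmk.~\ref{rmk:ball}).

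\paragraph{Organization}
Sec.~\ref{sec:prelim} collects elementary facts, and Sec.~\ref{sec:lower} proves the lower bound. Sec.~\ref{sec:round} contains the rounding theorem, from which Sec.~\ref{sec:local} derives local certificates. In Sec.~\ref{sec:upper} we glue them, prove the two results above, and compare them with \eqref{eq:bktz}.

\paragraph{Notations}
We write $\|\cdot\|$ for the Euclidean norm, $\lg=\log_2$, and
\[
U:=\|\X\|^2=X_1^2+\dots+X_n^2 .
\]
For $f=\sum_\alpha f_\alpha\X^\alpha$, we set $\|f\|_1=\sum_\alpha|f_\alpha|$. The sum of the terms of degree less than $s$ is $f_{<s}$, and $f_{\le s}$, $f_{\ge s}$ are analogous. For $I\subseteq\{1,\dots,n\}$, let $\X^I=\prod_{i\in I}X_i$. For polynomials, $g\preceq h$ means that $h-g$ is SOS; for symmetric matrices, $\preceq$ is the semidefinite order. The letters $c$ and $C$ denote positive \emph{absolute} constants that may change from line to line.

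\section{Preliminaries}\label{sec:prelim}

We gather the facts on sums of squares and their duals that we need. Recall that the cone of SOS polynomials of bounded degree is closed.

\subsection{Elementary certificates}

\begin{lem}\label{lem:basic}
\begin{enumerate}
\item[(1)] If a univariate polynomial $p$ is nonnegative on $[0,\infty)$, then $p(U)\succeq0$.
\item[(2)] We have $\pm\X^\alpha\preceq\frac12(U^{\lfloor|\alpha|/2\rfloor}+U^{\lceil|\alpha|/2\rceil})$. Hence $\pm g\preceq\|g\|_1(1+U)^d$ if $\deg g\le2d$.
\item[(3)] If $\pm g\preceq A$ and $\pm h\preceq B$, then $\pm gh\preceq AB$.
\end{enumerate}
\end{lem}

\begin{proof}
For (1), write $p(T)=\sigma_0(T)+T\sigma_1(T)$ with $\sigma_0,\sigma_1$ SOS. For (2), split $\alpha=\beta+\beta'$ as evenly as possible, and use $\pm2\X^\alpha\preceq\X^{2\beta}+\X^{2\beta'}$ and $\X^{2\beta}\preceq U^{|\beta|}$. For (3), use $2(AB+gh)=(A+g)(B+h)+(A-g)(B-h)$.
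\end{proof}

\begin{lem}[Truncation]\label{lem:trunc}
Let $s\ge2$ be even. Given finitely many numbers $b_\alpha\ge0$, set $w_i=s\sum_{\alpha\ne0}b_\alpha\alpha_i/|\alpha|$, so that $\sum_iw_i\le s\sum_\alpha b_\alpha$. If $g\ge0$ on $[-1,1]^n$ and $|g_\alpha|\le b_\alpha$ for all $\alpha$, then $g_{<s}+\sum_iw_iX_i^s\ge0$ on $\R^n$.
\end{lem}

\begin{proof}
Given $x\in\R^n$, obtain $\bar x$ by replacing with zero the coordinates outside $[-1,1]$. If $0<|\alpha|<s$, then $|x^\alpha-\bar x^\alpha|\le\sum_{i:\alpha_i>0}x_i^s$. If $|\alpha|\ge s$, then $|\bar x^\alpha|\le\sum_i\frac{\alpha_i}{|\alpha|}x_i^s$ by the AM--GM inequality. Hence $0\le g(\bar x)\le g_{<s}(x)+\sum_iw_ix_i^s$.
\end{proof}

\subsection{Pseudo-expectations on the sphere}

\begin{dfn}[Pseudo-expectation]
Consider the space of restrictions to the unit sphere of polynomials of degree at most $2k$. A \emph{pseudo-expectation of order $k$} is a linear functional $\Lambda$ on this space such that $\Lambda(1)=1$ and $\Lambda(q^2)\ge0$ whenever $\deg q\le k$.
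\end{dfn}

We apply $\Lambda$ entrywise to vectors and tensors. It restricts to every lower order, and it satisfies $\Lambda(pq)^2\le\Lambda(p^2)\Lambda(q^2)$ for $\deg p,\deg q\le k$. For a unit vector $v$, the polynomial $1-\ip{v}{\X}^2$ is SOS on the sphere. So $|\Lambda(\ip{v}{\X}^r)|\le1$ for $r\le2k$, and $\|\Lambda(\X)\|\le1$.

\begin{lem}\label{lem:dual}
Let $\deg g\le 2k$. If $\Lambda(g)>0$ for all pseudo-expectations $\Lambda$ of order $k$, then $g$ agrees on the sphere with an SOS polynomial of degree at most $2k$.
\end{lem}

\begin{proof}
Otherwise, some nonzero functional is nonnegative on the cone of these sums of squares and nonpositive at $g$. By Lem.~\ref{lem:basic}(2), the constant $1$ is interior to the cone. So the functional is positive at $1$, and normalizing it gives a contradiction.
\end{proof}

\section{Quartics that need large perturbations}\label{sec:lower}

We start from the SOS lower bound for random systems of linearly many parity equations.

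\begin{thm}[\cite{Gri01,Sch08}]\label{thm:xor}
There is $\gamma>0$ such that, for all large $n$, there are three-element sets $I_1,\dots,I_m\subseteq\{1,\dots,n\}$, signs $b_1,\dots,b_m$, and a linear functional $\pE$ on the functions on $\{\pm1\}^n$ such that
\begin{enumerate}
\item[(1)] $\frac1m\sum_lb_l\,y^{I_l}\le\frac14$ for all $y\in\{\pm1\}^n$;
\item[(2)] $\pE(1)=1$, $\pE(y^{I_l})=b_l$ for all $l$, and $|\pE(y^I)|\le1$ for all $I$;
\item[(3)] $\pE(q^2)\ge0$ whenever $\deg q\le\gamma n$.
\end{enumerate}
\end{thm}

In the cited construction the moments lie in $\{0,\pm1\}$, and we set those beyond its degree range to zero. Expanding in monomials gives $|\pE(\psi)|\le2^n\max|\psi|$ for every function $\psi$.

\begin{thm}\label{thm:lower}
There are absolute constants $c,n_0>0$ such that, for all $n\ge n_0$ and $t\ge n^2$, some nonnegative quartic $f\in\Z[X_1,\dots,X_n]$ satisfies $\eps_t(f)\ge c\,\|f\|_1\,n^2/t^4$.
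\end{thm}

\begin{proof}
\emph{The quartic.}
Fix a positive integer $A$ such that, on $\R^3$ and with $\operatorname{sgn}0=1$,
\[
|x_1x_2x_3-\operatorname{sgn}x_1\operatorname{sgn}x_2\operatorname{sgn}x_3|\le\tfrac14+A\sum\nolimits_{i=1}^3(x_i^2-1)^2 .
\]
It exists because the left side is at most $\frac14$ in a neighborhood of $\{\pm1\}^3$, while the sum is at least $c(1+\|x\|^4)$ outside it. Let
\[
h=\frac1m\sum_{l=1}^m\Big(\frac12-b_l\X^{I_l}+A\sum_{i\in I_l}(X_i^2-1)^2\Big).
\]
Applying Thm.~\ref{thm:xor}(1) to the vector of signs of a point shows that $h\ge\frac12-\frac14-\frac14=0$ on $\R^n$. Moreover, $\|h\|_1\le H:=12A+2$ and $\pE(h)=-\frac12$.

Fix $\theta\in(0,\frac12]$ with $\theta^\gamma\le1/(4e)$, and let $r=1/\lceil t/(\theta\sqrt n)\rceil$. Then $\theta\sqrt n/(2t)\le r\le\theta\sqrt n/t$. Set
\[
f=r^4\,h(\X/r).
\]
This polynomial has rational coefficients, $\|f\|_1\le H$, and $0\le f\le H(r^2+U)^2$. It suffices to show that $f_{t,\eps}$ is not SOS for $\eps=r^4/8$, and then to clear denominators.

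\medskip\noindent\emph{The squares are close to squares of low degree.}
Suppose that $f_{t,\eps}=\|q\|^2$, where $q$ is a vector of polynomials of degree at most $t$. With $M=\sqrt{H+1}$, we have
\[
\|q(x)\|\le M\,(r^2+\|x\|^2)(1+\|x\|^2)^{t/2}\qquad(x\in\R^n).
\]
For real unit vectors $v$ and $w$, let $\phi(z)=\ip{w}{q(zv)}$. The function $\phi(z)/((z+ir)^2(z+i)^t)$ is holomorphic on the closed upper half-plane, vanishes at infinity, and has modulus at most $M$ on $\R$. By the maximum principle and conjugation,
\[
|\phi(z)|\le M(r+|z|)^2(1+|z|)^t\qquad(z\in\mathbb C).
\]
On the circle $|z|=n/t$, this is at most $4M(n/t)^2e^n\le Cnr^2e^n$. By Cauchy's estimate, the homogeneous part of degree $j$ of $q$ has norm at most $Cnr^2e^n(t\|x\|/n)^j$ at $x$.

Let $x=ry$ with $y\in\{\pm1\}^n$. Then $t\|x\|/n\le\theta$, and summing over $j>\gamma n$ gives
\[
\|q(ry)-q_{\le\gamma n}(ry)\|\le Cnr^24^{-n}.
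\]
As $n^2\le t$, we also have $(1+nr^2)^t\le e^{\theta^2}\le2$, and hence $\|q(ry)\|\le Cnr^2$. Therefore, on $\{\pm1\}^n$,
\[
\big|\,r^4h(y)+\eps(1+nr^2)^t-\|q_{\le\gamma n}(ry)\|^2\,\big|\le Cn^2r^44^{-n}.
\]
Applying $\pE$ yields $-\frac12r^4+\frac14r^4\ge-Cn^2r^42^{-n}$, which is false for large $n$.
\end{proof}

\section{Rounding moments of degree three}\label{sec:round}

The first two moments of a pseudo-expectation are those of a Gaussian vector. We show that the third moments can be matched as well, at a small cost in the fourth moments.

\begin{thm}\label{thm:round}
Let $k\ge1$, let $\Lambda$ be a pseudo-expectation of order $2k+5$ on $\Sr^{n-1}$, and let $m=\Lambda(\X)$. There is a random vector $Y$ in $\R^n$ such that $\E\,q(Y)=\Lambda(q)$ whenever $\deg q\le3$, and, for all unit vectors $v$,
\[
\E\ip{v}{Y-m}^4\le C\big(\Lambda(\ip{v}{\X-m}^4)+k^{-2}\big).
\]
\end{thm}

\subsection{Conditioning on noisy samples}\label{sec:cond}

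We condition $\Lambda$ on noisy observations of $\X$. Conditioning and Gaussian reweighting are standard in SOS rounding \cite{BRS11,BKS15}, and the process below is a polynomial analogue of Eldan's stochastic localization \cite{Eld13}.

Let $\mathcal G$ be the centered Gaussian measure on $\R^n$ with covariance $4I$. For $g\in\R^n$, let
\[
\ell_g=\tfrac12+\tfrac1{16}(2+\ip{g}{\X})^2 .
\]
On the sphere, $\int\ell_g\,d\mathcal G(g)=1$ and $\int g\,\ell_g\,d\mathcal G(g)=\X$. Let $\Lambda$ have order $D\ge N+4$. Draw \emph{samples} $g_1,\dots,g_N$ with joint density $\Lambda(\ell_{g_1}\cdots\ell_{g_N})$ with respect to $\mathcal G^N$, and set
\[
\Lambda_j(q)=\frac{\Lambda(q\,\ell_{g_1}\cdots\ell_{g_j})}{\Lambda(\ell_{g_1}\cdots\ell_{g_j})}\qquad(0\le j\le N).
\]
The samples are exchangeable, and $\Lambda_j$ is a pseudo-expectation of order $D-j$ that depends symmetrically on $g_1,\dots,g_j$. Let $\E_j$ be the expectation given $g_1,\dots,g_j$. Given the earlier samples, $g_j$ has density $g\mapsto\Lambda_{j-1}(\ell_g)$. So, for $\deg q\le8$,
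\begin{equation}\label{eq:mart}
\E_{j-1}\Lambda_j(q)=\Lambda_{j-1}(q),\qquad \E_{j-1}[g_j\Lambda_j(q)]=\Lambda_{j-1}(\X q).
\end{equation}
We use the notation
\[
m_j=\Lambda_j(\X),\quad \Delta_j=m_j-m_{j-1},\quad \bar g_j=\tfrac1j(g_1+\dots+g_j),
\]
\[
\Sigma_j=\Lambda_j\big((\X-m_j)^{\otimes2}\big),\quad \kappa_j=\Lambda_j\big((\X-m_j)^{\otimes3}\big).
\]

\begin{lem}\label{lem:cond}
For every unit vector $v$ and $1\le j\le N$, we have
\begin{enumerate}
\item[(1)] $\E\ip{v}{\bar g_j-m_j}^4\le C/j^2$ and $\E\,\Lambda_j(\ip{v}{\X-m_j}^4)\le C/j^2$;
\item[(2)] $\E_{j-1}\ip{v}{g_j-m_{j-1}}^4\le C$;
\item[(3)] $\E_{j-1}[\Sigma_j+\Delta_j\Delta_j^\top]=\Sigma_{j-1}$ and $(v^\top\Sigma_{j-1}v)^2\le C\,\E_{j-1}\ip{v}{\Delta_j}^2$;
\item[(4)] $\E_{j-1}\ip{v}{\Delta_j}^4\le C\,(\E_{j-1}\ip{v}{\Delta_j}^2)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $\mu_r=\int\ip{v}{g-\X}^r\ell_g\,d\mathcal G(g)$. Integrate first over the component of $g$ orthogonal to $v$. This shows that, on the sphere, $\mu_r$ is a polynomial in $\ip{v}{\X}$ of degree at most $r+2$ whose coefficients depend only on $r$. As $\mu_0=1$ and $\mu_1=0$,
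\[
\E\,\Lambda_j(\ip{v}{\bar g_j-\X}^4)=j^{-4}\Lambda\big(j\mu_4+3j(j-1)\mu_2^2\big)\le C/j^2 .
\]
The first claim follows by applying Cauchy--Schwarz twice. The second then follows from $(p+q)^4\preceq8(p^4+q^4)$.

(2) Apply (1) to the first sample of $\Lambda_{j-1}$, and use $\|\Delta_j\|\le2$.

(3) We have $\Lambda_j((\X-m_{j-1})^{\otimes2})=\Sigma_j+\Delta_j\Delta_j^\top$, so the identity follows from \eqref{eq:mart}. Also by \eqref{eq:mart},
\[
v^\top\Sigma_{j-1}v=\E_{j-1}[\ip{v}{g_j-m_{j-1}}\ip{v}{\Delta_j}].
\]
Now use Cauchy--Schwarz and (2).

(4) Let $Z(g)=\Lambda_{j-1}(\ell_g)\ge\frac12$ and $p(g)=\Lambda_{j-1}(\ell_g\ip{v}{\X-m_{j-1}})$. Then $\ip{v}{\Delta_j}=p(g_j)/Z(g_j)$. As $\deg p\le2$, Gaussian hypercontractivity \cite[Ch.~5]{Jan97} gives $\|p\|_{L^4}\le3\|p\|_{L^2}$, with norms taken for $\mathcal G$. By H\"older's inequality $\|p\|_{L^2}\le\|p\|_{L^1}^{1/3}\|p\|_{L^4}^{2/3}$, so $\|p\|_{L^4}\le27\|p\|_{L^1}$. Hence
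\[
\E_{j-1}\ip{v}{\Delta_j}^4=\int\frac{p^4}{Z^3}\,d\mathcal G\le C\|p\|_{L^1}^4=C\,(\E_{j-1}|\ip{v}{\Delta_j}|)^4\le C\,(\E_{j-1}\ip{v}{\Delta_j}^2)^2.\qedhere
\]
\end{proof}

\subsection{Symmetric tensors as third moments}

Conditioning will express a third moment as $\int a\otimes b\otimes b$, where the covariance of $b$ is as small as we need but that of $a$ is not. The next lemma uses the symmetry of the tensor to repair this.

\begin{lem}\label{lem:tensor}
Let $0\preceq S\preceq I$. Let $\mu$ be a finite measure on pairs $(a,b)\in\R^n\times\R^n$ such that, for all unit vectors $v$,
\[
\int\ip{v}{a}^2d\mu\le1,\quad\int\ip{v}{a}^4d\mu\le1,\quad\int\ip{v}{b}^2d\mu\le v^\top Sv,\quad\int\ip{v}{b}^4d\mu\le v^\top Sv .
\]
If $\kappa=\int a\otimes b\otimes b\,d\mu$ is a symmetric tensor, then there is a finite measure $\nu$ on $\R^n$ with
\[
\int zz^\top d\nu\preceq CS,\qquad\int z^{\otimes3}d\nu=\kappa,\qquad\int\ip{v}{z}^4d\nu\le C\quad\text{for all unit }v.
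\]
\end{lem}

\begin{proof}
Let $P_r=e^{-rS}$ for $r\ge0$. Diagonalizing $S$, we see that
\[
\|P_r\|\le1,\qquad\|SP_r\|\le\frac1{1+r},\qquad\int_0^\infty SP_{2r}\,dr\preceq\frac I2,\qquad\int_0^\infty S^2P_{2r}\,dr=\frac S2 .
\]
For a unit vector $v$, Cauchy--Schwarz gives $\kappa(P_rv,P_rv,P_rv)^2\le v^\top SP_{2r}v$, which tends to zero as $r\to\infty$. Differentiating $\kappa(P_rv,P_rv,P_rv)$ in $r$ and using the symmetry of $\kappa$, we get
\[
\kappa(v,v,v)=3\int_0^\infty\kappa(SP_rv,P_rv,P_rv)\,dr=3\int\ip{v}{A}\ip{v}{B}^2\,d\mu' ,
\]
where
\[
\rho=(1+r)^{5/4},\qquad A=\rho\,SP_ra,\qquad B=\rho^{1/2}P_rb,\qquad d\mu'=\rho^{-2}\,dr\,d\mu .
\]
The measure $\mu'$ is finite, and the hypotheses give
\begin{align*}
\int AA^\top d\mu'&\preceq\int_0^\infty S^2P_{2r}\,dr=\frac S2, &
\int\ip{v}{A}^4d\mu'&\le\int_0^\infty\frac{\rho^2}{(1+r)^4}\,dr=2,\\
\int BB^\top d\mu'&\preceq\int_0^\infty\rho^{-1}S\,dr=4S, &
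\int\ip{v}{B}^4d\mu'&\le\int_0^\infty v^\top SP_{2r}v\,dr\le\frac12 .
\end{align*}
Let $\nu$ be the sum of the images of $\mu'$ under $A+B$, $A-B$, and $-A$, with weights $\frac12$, $\frac12$, and $1$. It satisfies both inequalities. The identity $3xy^2=\frac12(x+y)^3+\frac12(x-y)^3-x^3$ shows that $\int\ip{v}{z}^3d\nu=\kappa(v,v,v)$, and a symmetric tensor is determined by its cubic form.
\end{proof}

\subsection{Proof of the rounding theorem}

\begin{proof}[Proof of Thm.~\ref{thm:round}]
Draw $N=2k+1$ samples. Let $J=\{k+1,\dots,2k\}$ and $S=\E\Sigma_k$. By Lem.~\ref{lem:cond}(1) and (3),
\begin{equation}\label{eq:S}
S\preceq\Sigma_0,\quad S\preceq\frac CkI,\quad\operatorname{tr}S\le1,\quad\E\Sigma_j\preceq S\ \ (j\ge k),\quad\sum_{j=k+1}^{N}\E\Delta_j\Delta_j^\top\preceq S .
\end{equation}
Given the samples, let $z_j$ be a centered Gaussian vector with covariance $\Sigma_j$.

\medskip\noindent\emph{The part that Gaussian rounding matches.}
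Let $y_j=m_j-m+z_j$. Expanding $\X-m=(m_j-m)+(\X-m_j)$ and using \eqref{eq:mart}, we get $\E y_jy_j^\top=\Sigma_0$ and $\kappa_0=\E y_j^{\otimes3}+\E\kappa_j$. For a unit vector $v$, we also have
\[
\E\ip{v}{y_j}^4\le3\,\E\big[\Lambda_j(\ip{v}{\X-m}^2)^2\big]\le3\Lambda(\ip{v}{\X-m}^4).
\]
Averaging over $j$ gives
\begin{equation}\label{eq:split}
\kappa_0=\frac1k\sum_{j\in J}\E y_{j-1}^{\otimes3}+\kappa,\qquad\text{where}\quad\kappa:=\frac1k\sum_{j\in J}\E\kappa_{j-1}.
\end{equation}
The tensor $\kappa$ is symmetric.

\medskip\noindent\emph{A representation of the remainder.}
By \eqref{eq:mart},
\[
\kappa_{j-1}=\E_{j-1}\big[(g_j-m_{j-1})\otimes(\Sigma_j+\Delta_j\otimes\Delta_j)\big].
\]
Exchangeability gives $\E[g_j\otimes\Sigma_j]=\E[\bar g_j\otimes\Sigma_j]$. Therefore
\[
\E\kappa_{j-1}=\E[(\bar g_j-m_{j-1})\otimes z_j\otimes z_j]+\E[(g_j-m_{j-1})\otimes\Delta_j\otimes\Delta_j].
\]
Let $\lambda_j=(1+k\,\E_{j-1}\|\Delta_j\|^2)^{1/2}$, which depends only on $g_1,\dots,g_{j-1}$. As $\operatorname{tr}\Sigma_{j-1}\le1$, we have $1\le\lambda_j^2\le2k$. By \eqref{eq:S}, we also have $\sum_{j\in J}\E\lambda_j^2\le2k$. Now $\kappa=\int a\otimes b\otimes b\,d\mu$, where
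\[
\mu=\frac1k\sum_{j\in J}\operatorname{law}\big(\bar g_j-m_{j-1},\,z_j\big)+\sum_{j\in J}\operatorname{law}\Big(\frac{\lambda_j}k(g_j-m_{j-1}),\,\frac{\Delta_j}{\sqrt{\lambda_j}}\Big).
\]

\medskip\noindent\emph{The moments of $\mu$.}
We claim that, for unit vectors $v$,
\begin{equation}\label{eq:four}
\int\ip{v}{a}^2d\mu\le\frac Ck,\quad\int\ip{v}{a}^4d\mu\le\frac C{k^2},\quad\int\ip{v}{b}^2d\mu\le C\,v^\top Sv,\quad\int\ip{v}{b}^4d\mu\le\frac Ck\,v^\top Sv .
\end{equation}
The third bound follows from \eqref{eq:S} and $\lambda_j\ge1$. We check the others for each of the two sums in $\mu$.

The first sum is a probability measure. In it, $a=(\bar g_j-m_j)+\Delta_j$, and
\[
\E\ip{v}{\Delta_j}^4\le\E\,\Lambda_{j}(\ip{v}{\X-m_{j-1}}^4)=\E\,\Lambda_{j-1}(\ip{v}{\X-m_{j-1}}^4).
\]
So Lem.~\ref{lem:cond}(1) gives both bounds on $a$. By Lem.~\ref{lem:cond}(3) and \eqref{eq:S},
\[
\frac1k\sum_{j\in J}\E\ip{v}{z_j}^4=\frac3k\sum_{j\in J}\E(v^\top\Sigma_jv)^2\le\frac Ck\sum_{j\in J}\E\ip{v}{\Delta_{j+1}}^2\le\frac Ck\,v^\top Sv .
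\]

In the second sum, Lem.~\ref{lem:cond}(2) bounds the two moments of $a$ by $Ck^{-2}\sum_j\E\lambda_j^2\le C/k$ and $Ck^{-4}\sum_j\E\lambda_j^4\le C/k^2$. By Lem.~\ref{lem:cond}(4),
\[
\frac{\E_{j-1}\ip{v}{\Delta_j}^4}{\lambda_j^2}\le C\,\frac{\E_{j-1}\|\Delta_j\|^2}{\lambda_j^2}\,\E_{j-1}\ip{v}{\Delta_j}^2\le\frac Ck\,\E_{j-1}\ip{v}{\Delta_j}^2 .
\]
Taking expectations and summing over $j$ completes the proof of \eqref{eq:four}.

\medskip\noindent\emph{The random vector.}
Let $C_1\ge1$ be a constant that is valid in \eqref{eq:S} and \eqref{eq:four}. Apply Lem.~\ref{lem:tensor} to the pairs $\frac{\sqrt k}{C_1}(a,b)$ and the matrix $kS/C_1$, and scale the resulting measure back. Then add $\frac1k\sum_{j\in J}\operatorname{law}(y_{j-1})$. By \eqref{eq:split}, we obtain a finite measure $\nu$ and an absolute constant $C_2$ with
\[
\int zz^\top d\nu\preceq C_2\Sigma_0,\qquad\int z^{\otimes3}d\nu=\kappa_0,\qquad\int\ip{v}{z}^4d\nu\le C\big(\Lambda(\ip{v}{\X-m}^4)+k^{-2}\big).
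\]
Replace $\nu$ with $C_2^{-3}$ times its image under $z\mapsto C_2z$. This divides the second moments by $C_2$, preserves the third, and multiplies the fourth by $C_2$. So we may assume that $\int zz^\top d\nu\preceq\Sigma_0$.

Let $W$ be the sum of the points of a Poisson process with intensity $\nu$. For $r\le4$, its $r$-th cumulant is $\int z^{\otimes r}d\nu$. Let $W'$ be an independent centered Gaussian vector with covariance $\Sigma_0-\int zz^\top d\nu$. Then $Y=m+W-\E W+W'$ has mean $m$, covariance $\Sigma_0$, and third central moment $\kappa_0$. Finally,
\[
\E\ip{v}{Y-m}^4=3(v^\top\Sigma_0v)^2+\int\ip{v}{z}^4d\nu ,
\]
and $(v^\top\Sigma_0v)^2\le\Lambda(\ip{v}{\X-m}^4)$.
\end{proof}

\section{Local certificates}\label{sec:local}

We now certify nonnegativity on a ball of radius $R$. Because three moments are matched exactly, the error scales as $R^4$.

\subsection{Certificates on a ball}

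\begin{thm}\label{thm:ball}
Let $f\ge0$ on $\R^n$, with $\deg f\le8$ and $\|f\|_1\le1$. For $R\in(0,1]$ and every integer $k\ge8$, there are SOS polynomials $\sigma_0,\sigma_1$, of degrees at most $2k$ and $2k-2$, such that
\[
f(R\X)+CR^4/k^2=\sigma_0+(1-U)\sigma_1 .
\]
\end{thm}

\begin{proof}
Add a variable $X_0$, and let $\Lambda$ be a pseudo-expectation of order $k$ on the sphere $X_0^2+U=1$. Draw $l=\lfloor(k-5)/3\rfloor\ge k/10$ samples as in Sec.~\ref{sec:cond}. Then $\Lambda_l$ has order at least $2l+5$. Let $m=\Lambda_l(X_1,\dots,X_n)$, $\xi=\X-m$, and $p(Z)=f(Rm+Z)$, so that $f(R\X)=p(R\xi)$.

The coefficients of $p$ are bounded in absolute value by the coefficients $b_\alpha$ of $\sum_\beta|f_\beta|(\bm1+Z)^\beta$. These do not depend on the samples, and their sum is at most $2^8$. Let $w_i$ be the weights of Lem.~\ref{lem:trunc} for $s=4$, and let
\[
V=\sum\nolimits_iw_i\big(\Lambda_l(\xi_i^4)+l^{-2}\big).
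\]
By Lem.~\ref{lem:cond}(1), $\E V\le C/k^2$.

Fix the samples, apply Thm.~\ref{thm:round} to $\Lambda_l$, and discard the coordinate $Y_0$. By Lem.~\ref{lem:trunc},
\[
\Lambda_l\big(p_{<4}(R\xi)\big)=\E_Y\,p_{<4}\big(R(Y-m)\big)\ge-R^4\sum\nolimits_iw_i\,\E_Y(Y_i-m_i)^4\ge-CR^4V .
\]
For the remaining terms, note that $4-\xi_i^2=2(1-X_i^2)+2(1-m_i^2)+(X_i+m_i)^2$ is SOS on the sphere. Together with $2\xi_i^2\xi_j^2\preceq\xi_i^4+\xi_j^4$, this gives $\Lambda_l(\xi^{2\beta})\le16\max_{i:\beta_i>0}\Lambda_l(\xi_i^4)$ for $2\le|\beta|\le4$. By Cauchy--Schwarz,
\[
|\Lambda_l(\xi^\alpha)|\le16\max_{i:\alpha_i>0}\Lambda_l(\xi_i^4)\qquad(4\le|\alpha|\le8).
\]
Hence $|\Lambda_l(p_{\ge4}(R\xi))|\le32R^4V$.

Averaging over the samples gives $\Lambda(f(R\X))\ge-CR^4/k^2$. By Lem.~\ref{lem:dual}, after increasing $C$, the polynomial $f(R\X)+CR^4/k^2$ agrees on the sphere with a sum of squares of polynomials of degree at most $k$. On the sphere, each of these has the form $q_0(\X)+X_0q_1(\X)$, with $\deg q_0\le k$ and $\deg q_1\le k-1$. Averaging over the sign of $X_0$ turns its square into $q_0^2+(1-U)q_1^2$. The resulting identity holds on the unit ball, hence everywhere.
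\end{proof}

\begin{rmk}\label{rmk:ball}
Uniformly in $n$, the rate $k^{-2}$ is optimal, although the rate in a fixed dimension is $O(k^{-4})$ \cite{Blo26}. Indeed, for large $k$, take $R=1$, $n=\lceil k/\gamma\rceil$, and $f=h(\sqrt n\,\X)/(Hn^2)$, with $h$ and $H$ as in Sec.~\ref{sec:lower}. Restricting a certificate to $\{\pm1/\sqrt n\}^n$ and applying $\pE$ shows that the added constant is at least $1/(2Hn^2)$.
\end{rmk}

\subsection{From the constraint to a perturbation}

To remove the constraint we need to bound $\sigma_1$ in the order $\preceq$. We interpolate along rays, so that the dimension does not enter.

\begin{prop}\label{prop:local}
Let $f$, $R$, and $k$ be as in Thm.~\ref{thm:ball}. For every center $a\in\R^n$ with $\|a\|\le1$,
\[
f+C\Big(\frac{R^4}{k^2}+2^{-k}+\Big(\frac{4\|\X-a\|}R\Big)^{12k}\Big)\succeq0 .
\]
\end{prop}

\begin{proof}
Translation by $a$ multiplies $\|f\|_1$ by at most $2^8$, so we may assume that $a=0$. Let $g=\sigma_0+(1-U)\sigma_1$ be the polynomial of Thm.~\ref{thm:ball}; it has $\|g\|_1\le C$. For $0\le j\le k$, let
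\[
y_j=\frac jk\cdot\frac{\X}{1+U},\qquad\tau_j=(1+U)^{2k}\sigma_1(y_j)\in\R[\X].
\]
Substituting $y_j$ in $g$ gives
\[
(1+U)^{2k}g(y_j)-\tfrac12\tau_j=(1+U)^{2k}\sigma_0(y_j)+\Big(\tfrac12(1+U)^2-\tfrac{j^2}{k^2}U\Big)(1+U)^{2k-2}\sigma_1(y_j)\succeq0 .
\]
As $\pm\X^\alpha\preceq(1+U)^{|\alpha|}$, it follows that $\tau_j\preceq2\|g\|_1(1+U)^{2k}$.

Let $L_0,\dots,L_k$ be the Lagrange polynomials for the nodes $j/k$. For $s\ge1$,
\[
\sum_j|L_j(s)|\le\sum_j\frac{(ks)^k}{j!\,(k-j)!}\le(2es)^k .
\]
If $\deg q\le k$, then interpolating $s\mapsto q(s\X/(1+U))$ gives $q(\X)=\sum_jL_j(1+U)\,q(y_j)$. Apply this to each square in $\sigma_1$, clear denominators, and use $(\sum_jp_j)^2\preceq(k+1)\sum_jp_j^2$. As $(k+1)(2e)^{2k}\le60^k$, we obtain
\[
(1+U)^{2k}\sigma_1\preceq(k+1)\sum_jL_j(1+U)^2\,\tau_j\preceq C\,60^k(1+U)^{4k}.
\]
Consequently,
\[
U^{4k}\sigma_1\preceq U^{2k}(1+U)^{2k}\sigma_1\preceq C\big(60\,U^2(1+U)^4\big)^k\preceq C\big(2^{-k}+(16U)^{6k}\big).
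\]
The last step uses Lem.~\ref{lem:basic}(1): the number $60u^2(1+u)^4$ is at most $\frac12$ for $0\le u\le\frac1{20}$, and at most $(16u)^6$ for $u\ge\frac1{20}$.

Finally, $g+U^{4k}\sigma_1=\sigma_0+(1-U+U^{4k})\sigma_1\succeq0$. Substituting $\X/R$ for $\X$ concludes the proof.
\end{proof}

\section{The optimal perturbation}\label{sec:upper}

In this section we prove the upper bound, which needs nonnegativity only on the unit cube.

\begin{thm}\label{thm:upper}
Let $f\in\R[X_1,\dots,X_n]$ have degree at most $2d$ and be nonnegative on $[-1,1]^n$. For every $t\ge d+4$,
\[
\eps_t(f)\le C\,\|f\|_1\,\frac{\min\{(n+\lg t)^2,\,t\}}{t^4}.
\]
\end{thm}

We first glue the local certificates, at the price of a multiplier $(1+U)^L$, and then remove the multiplier.

\subsection{A stereographic partition of unity}

Identify $\R^{n'}$ with the punctured sphere $\Sr^{n'}$ by stereographic projection, and let $\omega$ be the probability measure on $\R^{n'}$ that corresponds to the uniform one. If $\varphi$ is the angle between the images of $x$ and $a$, then
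\[
\delta(x,a):=\frac{\|x-a\|}{\sqrt{(1+\|x\|^2)(1+\|a\|^2)}}=\sin\frac\varphi2 .
\]
This is half the chordal distance, so it is a metric. We use a kernel of Jackson type.

\begin{lem}\label{lem:kernel}
Let $1\le n'\le k$ and $N\ge1$ be integers. There is a univariate polynomial $P$ of degree at most $4kN$ such that $K(x,a)=P(\delta(x,a)^2)^2$ satisfies, for all $x\in\R^{n'}$ and $0\le r\le12k$,
\[
\int K(x,a)\,d\omega(a)=1,\qquad\int K(x,a)\,(1+N\delta(x,a))^r\,d\omega(a)\le8^r .
\]
\end{lem}

\begin{proof}
The function $F=\big(\frac{\sin(N\varphi/2)}{N\sin(\varphi/2)}\big)^2$ is a polynomial of degree $N-1$ in $\delta^2$. Let $K$ be the multiple of $F^{8k}$ with integral one. The factor does not depend on $x$, because $\varphi$ has density proportional to $\sin^{n'-1}\varphi$ on $[0,\pi]$. As $F\ge\frac14$ for $\varphi\le1/N$,
\[
\int_0^\pi F^{8k}\sin^{n'-1}\varphi\,d\varphi\ge4^{-8k}\int_0^{1/N}(\varphi/2)^{n'-1}d\varphi\ge4^{-8k}(4N)^{-n'}.
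\]
As $F\le4(1+N\delta)^{-2}$ and $\delta\ge\varphi/\pi$,
\[
\int_0^\pi F^{8k}(1+N\delta)^{12k}\sin^{n'-1}\varphi\,d\varphi\le4^{8k}\int_0^\infty\frac{\varphi^{n'-1}\,d\varphi}{(1+N\varphi/\pi)^{4k}}\le4^{8k}(\pi/N)^{n'}.
\]
The ratio is at most $4^{16k}(4\pi)^k\le8^{12k}$. Jensen's inequality covers $r<12k$.
\end{proof}

When $n\le k$, we use the kernel to choose the center of the ball. Otherwise, we use it to choose the radius.

\begin{prop}\label{prop:glue}
Let $f$ and $k$ be as in Thm.~\ref{thm:ball}, let $N\ge256$ be an integer, and let $L=8kN$. Set $\chi=0$ if $n\le k$, and $\chi=1$ otherwise. Then
\[
(1+U)^L\big(f+C\,\eta(U)(1+U)^{6k}\big)\succeq0,\quad\text{where}\quad\eta(u)=\frac1{N^4k^2}+\frac1{N^8}+2^{-k}+u^4+\chi\frac{u^2}{k^2}.
\]
\end{prop}

\begin{proof}
For $x\in\R^n$, let $(n',x')=(n,x)$ if $\chi=0$, and $(n',x')=(1,\|x\|)$ if $\chi=1$. For $a\in\R^{n'}$, write
\[
u=\|x\|^2,\qquad\delta=\delta(x',a),\qquad T=(1+N\delta)\sqrt{1+u}\ge1 .
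\]
If $\|a\|\le1$, then $\|x'-a\|\le2T/N$. For each $a$ we choose a polynomial $e_a$ with $f+e_a\succeq0$.

\smallskip\noindent\emph{Case 1: $\|a\|>1/128$.}
Take $e_a=(1+U)^4$. The triangle inequality gives $\frac1{256}\le\delta(0,a)\le\sqrt u+\delta$. Hence $e_a(x)\le C(u^4(1+u)^4+N^{-8}T^8)$.

\smallskip\noindent\emph{Case 2: $\|a\|\le1/128$ and $\chi=0$.}
Take the term added in Prop.~\ref{prop:local}, with center $a$ and $R=128/N$. Then $4\|x-a\|/R\le T/16$.

\smallskip\noindent\emph{Case 3: $|a|\le1/128$ and $\chi=1$.}
Take the term added in Prop.~\ref{prop:local}, with center $0$ and $R=64|a|+128/N\le1$. Then $\|x\|\le|a|+2T/N\le TR/64$, so $4\|x\|/R\le T/16$. Moreover, $R\le64\sqrt u+256T/N$.

\smallskip
In the last two cases,
\[
e_a(x)\le C\big(k^{-2}(\chi u^2+N^{-4}T^4)+2^{-k}+(T/16)^{12k}\big).
\]
Let $\bar e(x)=\int K(x',a)\,e_a(x)\,d\omega(a)$. By Lem.~\ref{lem:kernel}, $\int KT^r\,d\omega\le8^r(1+u)^{r/2}$ for $r\le12k$. Therefore
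\begin{equation}\label{eq:ebar}
\bar e(x)\le C\,\eta(u)(1+u)^{6k}.
\end{equation}

If $\chi=0$, then $(1+u)^LK(x,a)$ is the square of a polynomial in $x$. If $\chi=1$, then $e_a=e_{-a}$ and $\omega$ is symmetric, so we may replace the kernel with $\frac12(K(x',a)+K(x',-a))$. Multiplied by $(1+u)^L$, this is an even nonnegative polynomial in $x'$, hence SOS in $x$ by Lem.~\ref{lem:basic}(1).

In both cases, $(1+U)^L(f+\bar e)$ is an integral of SOS polynomials with bounded degrees and coefficients, so it is SOS. The polynomial $(1+U)^L\bar e$ is orthogonally invariant, hence a polynomial in $U$. The claim now follows from \eqref{eq:ebar} and Lem.~\ref{lem:basic}(1).
\end{proof}

\subsection{Removing the multiplier}

\begin{lem}\label{lem:mult}
If $(1+U)^LG\succeq0$ and $\pm G\preceq B$, then $G+3\cdot2^{-L}(1+U)^{18L}B\succeq0$.
\end{lem}

\begin{proof}
Let $p(u)=\sum_{j=L}^{2L}\binom{2L}j(-u)^j(1+u)^{2L-j}$. By the binomial theorem, $(1+u)^L$ divides $1-p$, so $(1-p(U))^2G\succeq0$. For $u\ge0$,
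\[
|p(u)|\le(4u)^L(1+u)^L\le2^{-L}(1+u)^{9L},
\]
and so $|2p-p^2|\le3\cdot2^{-L}(1+u)^{18L}$. Write $G=(1-p)^2G+(2p-p^2)G$, and apply Lem.~\ref{lem:basic}(1) and (3) to the second term.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:upper}]
Normalize so that $\|f\|_1=1$. By Lem.~\ref{lem:basic}(2), $\eps_t(f)\le1$, so we may assume that $t$ exceeds any given absolute constant.

We first reduce the degree. Lem.~\ref{lem:trunc} gives a polynomial $\tilde f=f_{<8}+\sum_iw_iX_i^8$ that is nonnegative on $\R^n$, with $\|\tilde f\|_1\le9$ and $\|f-\tilde f\|_1\le9$. The terms of $f-\tilde f$ have degrees between $8$ and $2t-8$. For $4\le j\le t-4$, we have $\binom t4U^j\preceq(1+U)^t$. So Lem.~\ref{lem:basic}(2) gives $\eps_t(f)\le\eps_t(\tilde f)+Ct^{-4}$. Replacing $f$ with $\tilde f/9$, we may assume that $f$ is as in Thm.~\ref{thm:ball}.

Let $8\le k\le\sqrt t$ and $N=\lfloor t/(300k)\rfloor\ge256$. Apply Prop.~\ref{prop:glue}, and then Lem.~\ref{lem:mult} with $B=C(1+U)^{6k+4}$. As $2^{-L}\le2^{-k}$ and $18L+6k+4\le150kN$, we get
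\[
f+C\,\eta(U)(1+U)^{150kN}\succeq0 .
\]
Here $150kN\le t/2$ and $N^{-4}k^{-2}+N^{-8}\le Ck^2/t^4$. Bernoulli's inequality gives $u^j\le Ct^{-j}(1+u)^{t/2}$ for $u\ge0$ and $j\in\{2,4\}$. By Lem.~\ref{lem:basic}(1),
\[
\eps_t(f)\le C\Big(\frac{k^2}{t^4}+2^{-k}+\frac{\chi}{k^2t^2}\Big).
\]
The choice $k=\lfloor\sqrt t\rfloor$ gives $\eps_t(f)\le C/t^3$ for all $n$. If $n+\lceil4\lg t\rceil\le\sqrt t$, we may take this number as $k$. Then $\chi=0$ and $\eps_t(f)\le C(n+\lg t)^2/t^4$. Otherwise $t\le C(n+\lg t)^2$, and the first bound suffices.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:main} and Cor.~\ref{cor:main}]
Both upper bounds follow from Thm.~\ref{thm:upper}. For the lower bound in Thm.~\ref{thm:main}, apply Thm.~\ref{thm:lower} with $\min\{n,\lfloor\sqrt t\rfloor\}$ variables. Unused variables do not decrease $\eps_t(f)$, since we can set them to zero in a certificate.

For Cor.~\ref{cor:main}(2), apply Thm.~\ref{thm:lower} with $t^*=\lfloor cK^{1/3}\rfloor$ and $n=\lfloor\sqrt{t^*}\rfloor$. If $c$ is small enough, then $\eps_{t^*}(f)>\|f\|_1/K$. The claim follows because $f_{t,\eps}\preceq f_{t^*,\eps}$ for $t\le t^*$.
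\end{proof}

\subsection{Comparison with the linear bound}

Let $f\in\Z[\X]$ be nonnegative of degree $2d$, with coefficients of absolute value at most $2^\tau$, and let $\eps=2^{-b}$. In \cite[Rmk.~7.3]{BKTZ25}, the sufficient condition is $t\ge\binom{n+2d}n2^{b+\tau+1}$. By Cor.~\ref{cor:main}, it is enough that
\[
t\ge\max\Big\{d+4,\ C\binom{n+2d}n^{1/3}2^{(b+\tau)/3}\Big\}.
\]

The bound \eqref{eq:bktz} holds for every $f$ with $f(0)\ge0$ \cite[Rmk.~7.2]{BKTZ25}. In that generality, the linear dependence on $1/\eps$ is necessary: for $f=-X_1^2$, evaluating at $(t^{-1/2},0,\dots,0)$ gives $\eps_t(f)\ge1/(et)$. The improvement to a cube root is therefore due to nonnegativity.

Our constants are large and we did not optimize them, so \eqref{eq:bktz} remains the better bound for moderate values of $\|f\|_1/\eps$. The lower bound concerns the worst case, and the quartic of Thm.~\ref{thm:lower} depends on $t$. For $n_0\le n<\lg t$, Thms.~\ref{thm:lower} and~\ref{thm:upper} leave a gap of order $(\lg t/n)^2$, which we do not close.

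\end{document}
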